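# Honest confidence intervals in respondent-driven sampling keep root-n width up to a second critical threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In respondent-driven sampling (RDS), the sample average loses its $n^{-1/2}$ rate once the second eigenvalue of the social network exceeds $m^{-1/2}$, where $m$ is the number of referrals per participant. Roch and Rohe showed that generalized least squares (GLS) recovers the rate when the covariance is known. This paper determines how much of that accuracy can be certified from the sample. Call an interval *honest* if it has nominal coverage on every network whose nontrivial eigenvalues are at most $\lambda$ in modulus. Under the Markov model on a complete $m$-ary tree, we construct an interval that is honest at every sample size and uses no covariance model or block labels. On each fixed network its width is $O(n^{-1/2})$, provided that $\lambda$ is below a second threshold. For $m\ge3$ this threshold is $2/(m^{1/4}+m^{-1/4})$; with three referrals it is $.963$, against the classical $.577$. Above it, every honest interval is polynomially wider on every network, and we find the exact exponent. Below an intermediate threshold, also sharp, the interval for a prevalence matches the GLS standard error uniformly over all networks, up to logarithmic factors and an additive $1/n$. The proofs rest on a result of separate interest: the exact exponent of the largest set that a branching walk can miss on a graph with a given spectral gap.

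## 1 Introduction

Respondent-driven sampling (RDS) surveys a population that has no sampling frame by asking each participant to recruit the next ones [Hec97]. Its estimates of HIV prevalence guide public health decisions, so their error bars matter. These have been hard to obtain. Standard intervals undercover on empirical networks [GS10, VMBM15], and a recent study traces the failure to network structure that the survey does not record [Fel26].

The theory of RDS is organized around a critical threshold. If each participant refers $m$ others and the second eigenvalue of the network exceeds $m^{-1/2}$, then the usual estimators converge more slowly than $n^{-1/2}$ [Roh19]. They are asymptotically normal below the threshold [LR17] and remain biased by the seed above it [YHRR20]. Roch and Rohe [RR18] proved that, on a fixed network, the generalized least squares (GLS) estimator has variance $O(n^{-1})$ on both sides. However, GLS and its standard error depend on the unknown covariance.

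Later guarantees assume a model for the network. GLS is asymptotically normal in a two-block model [YHRR20], and post-stratification has error $O(\sqrt{\log n/n})$ in a dense blockmodel with observed labels [ZRR18]. Among resampling methods, the tree bootstrap [BMR16] has a consistency theorem for $m$-ary trees [GMR20], and the bootstrap of [Fel26] is calibrated by simulation. None of these results gives coverage uniformly over networks with unmodeled structure.

Here we find the best width compatible with such a guarantee. We assume only an upper bound $\lambda$ on the moduli of the nontrivial eigenvalues. The answer is governed by an explicit exponent $\alpha=\alpha(m,\lambda)$: the largest group that a sample of size $n$ can miss has mass $n^{-\alpha+o(1)}$. No valid interval can be shorter than this. We construct a valid interval whose width on each fixed network is $O(n^{-1/2})+n^{-\alpha+o(1)}$. Thus root-$n$ inference extends well past the classical threshold and ends where $\alpha=1/2$. We also compare the interval with GLS on arbitrary networks, which may grow with $n$.

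**A simple motivating example.** Take the two-group population of [GS09, RR18]. Each participant refers two people, each of whom shares the referrer's HIV status with probability $.9$. The second eigenvalue is $.8$, above the critical value $.707$. Suppose that the analyst does not know this model and will assume only the bound $\lambda=.95$. Chebyshev's inequality gives a valid interval around the sample proportion, of width about $n^{-.074}$. The interval in this paper has width $O(n^{-1/2})$. If the analyst will assume only $\lambda=.99$, then the best possible width is about $n^{-.38}$, although the population is the same and GLS is just as accurate.

## 2 Preliminaries

The social network is a connected graph on $V=\{1,\dots,N\}$ with symmetric weights $w_{ij}\ge0$; loops are allowed. Put $\deg(i)=\sum_jw_{ij}$ and $P_{ij}=w_{ij}/\deg(i)$. Then $P$ is reversible with stationary distribution $\pi_i\propto\deg(i)$. Write $\pi(f)=\sum_i\pi_if(i)$ and $\langle f,g\rangle=\pi(fg)$. Each node has an outcome $y(i)\in[0,1]$, and the target is $\mu=\pi(y)$.

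Let $\lambda(P)$ be the largest modulus of an eigenvalue of $P$ other than $1$. For $\lambda\in(0,1)$, let $\mathcal N(\lambda)$ be the class of all pairs $(P,y)$, of any size $N$, with $\lambda(P)\le\lambda$. We refer to such a pair as a network.

The referral tree $\mathbb T$ is the complete $m$-ary tree, $m\ge2$, with root $0$ and waves $\mathbb T_0,\dots,\mathbb T_H$, where $H\ge1$. Its size satisfies $m^H\le n\le2m^H$. The parent of $\tau$ is $\tau'$, and $\mathbb T_j(\tau)$ is the set of nodes of wave $j$ in the subtree rooted at $\tau$. The sample is the stationary $(\mathbb T,P)$-walk: $X_0\sim\pi$, and each $X_\tau$ is drawn independently from $P(X_{\tau'},\cdot)$. We observe $Y_\tau=y(X_\tau)$ for $\tau\in\mathbb T$. With $m=2$, this is the sampling model of the main theorem of [RR18].

The standard error of GLS is given by
$$
\mathrm{se}_{\rm GLS}^2=\min\Big\{\operatorname{Var}\sum_{\tau}g_\tau Y_\tau:\ \sum_\tau g_\tau=1\Big\}.
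$$

Fix $\delta\in(0,1/4]$. The following term is from [Li89].

**Definition 1.** An interval $I$ computed from the $Y_\tau$ is *honest* if $\mathbb P(\mu\in I)\ge1-\delta$ for every $(P,y)\in\mathcal N(\lambda)$.

The width of $I$ is $|I|$. Constants $c,C>0$ may change from line to line. They depend only on $m,\lambda,\delta$ and on any further parameters named in the statement at hand.

**Remark 2.1.** If degrees are observed and are at least one, then the unweighted population mean is $\pi(y/\deg)/\pi(1/\deg)$ [VH08]. Honest intervals for the numerator and denominator give an interval for this ratio with error probability at most $2\delta$. If the seed has density at most $B$ with respect to $\pi$, then the error probability and the expected width of any interval increase by a factor of at most $B$.

## 3 Honest intervals for RDS

Define $\kappa>0$ by $\cosh(\kappa/2)=1/\lambda$, and set
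$$
r(\theta)=\lambda\cosh\Big(\frac\kappa\theta-\frac\kappa2\Big),\qquad
\alpha=\inf_{0<\theta\le1}\ \theta\log_m\big(m\,r(\theta)\big).\tag{1}
$$
The following properties are checked in Section A.1. The exponent $\alpha$ equals $1$ exactly when $\kappa\tanh(\kappa/2)\ge\log m$. Write this condition as $\lambda\le\lambda_{\rm ent}$. As $\lambda$ increases from $\lambda_{\rm ent}$ to $1$, the exponent decreases continuously and strictly to $0$. Let $\lambda_{\rm hon}$ be the point where $\alpha=1/2$. Then $m^{-1/2}<\lambda_{\rm ent}<\lambda_{\rm hon}$, and
$$
\lambda_{\rm hon}=\frac{2}{m^{1/4}+m^{-1/4}}\qquad\text{for }m\ge3.
$$

| $m$ | $m^{-1/2}$ | $\lambda_{\rm ent}$ | $\lambda_{\rm hon}$ |
|---|---|---|---|
| 2 | .707 | .832 | .982 |
| 3 | .577 | .740 | .963 |
| 4 | .500 | .677 | .943 |
| 5 | .447 | .630 | .924 |

### 3.1 Main result

Section 4 constructs an interval $\hat I$ from the outcomes, the tree, $\lambda$ and $\delta$.

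**Theorem 3.1 (Main result).** *The interval $\hat I$ is honest for every $H$. On every fixed network in $\mathcal N(\lambda)$, as $n\to\infty$,*
$$
\mathbb E|\hat I|=\begin{cases}O(n^{-1/2})&\text{if }\lambda<\lambda_{\rm hon},\\ n^{-\alpha+o(1)}&\text{if }\lambda\ge\lambda_{\rm hon}.\end{cases}
$$
*Conversely, every honest interval $I$ satisfies*
$$
\mathbb E|I|\ge c\,n^{-\alpha}(\log n)^{-3}\tag{2}
$$
*for every $H$ and on every network in $\mathcal N(\lambda)$. Every sequence of honest intervals also satisfies $\liminf\sqrt n\,\mathbb E|I|>0$ on each fixed network with $\lambda(P)<\lambda$ and nonconstant $y$.*

The bound (2) holds at each network separately. When $\lambda>\lambda_{\rm hon}$, it rules out root-$n$ width even on a network that produces independent samples.

The upper bound does not require the sample to be large compared with the population. It is uniform over networks with a bounded number of bottlenecks.

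**Theorem 3.2.** *For every $\varepsilon>0$ there is $\rho=\rho(m,\varepsilon)>0$ with the following property. Suppose that $(P,y)\in\mathcal N(\lambda)$ and that $P$ has at most $K$ distinct eigenvalues, other than $1$, outside $[-\rho,\rho]$. Then*
$$
\mathbb E|\hat I|\le C_{K,\varepsilon}\big(n^{-1/2}+n^{-\alpha+\varepsilon}\big).
$$

This covers the population version of a degree-corrected blockmodel with $K$ blocks and any $N$. Neither $K$ nor the labels are given to $\hat I$.

The next result assumes no structure at all. It compares $\hat I$ with the GLS estimator that knows the true covariance.

**Theorem 3.3.** *Let $(P,y)\in\mathcal N(\lambda)$ with $y$ taking values in $\{0,1\}$. If $\lambda<\lambda_{\rm ent}$, then*
$$
\mathbb E|\hat I|\le C(\log n)^C\big(\mathrm{se}_{\rm GLS}+n^{-1}\big).
$$
*For all $\lambda$ and all $\varepsilon>0$, the same bound holds with $C_\varepsilon n^{1-\alpha+\varepsilon}$ in place of $C(\log n)^C$. No honest interval satisfies it on all such networks with a factor smaller than $c\,n^{1-\alpha}(\log n)^{-3}$.*

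So the price of certifying the accuracy of GLS is logarithmic below $\lambda_{\rm ent}$ and polynomial above it. All proofs are in Appendix A.

## 4 Using the subtrees of an RDS to certify an estimate

### 4.1 How large a group can the sample miss?

If $n$ independent draws contain no cases, then the prevalence is at most about $3/n$. This is the "rule of three" [HL83]. We need its analogue for RDS.

Given $u:V\to[0,1]$, mark each $\tau\in\mathbb T_k$ independently with probability $u(X_\tau)$. Define
$$
\omega_k=\sup\Big\{\pi(u):\ \lambda(P)\le\lambda,\ \ \mathbb P(\text{some }\tau\in\mathbb T_k\text{ is marked})\le\tfrac12\Big\},
$$
where the supremum is over $P$ and $u$. This positive number depends only on $m$, $\lambda$ and $k$.

**Theorem 4.1.** *For every $\beta<\alpha$ and every $k\ge0$,*
$$
c\,(k+1)^{-3}m^{-\alpha k}\le\omega_k\le C_\beta\,m^{-\beta k}.
$$
*If $\lambda<\lambda_{\rm ent}$, then the upper bound also holds with $\beta=1$.*

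Spectral bounds on the chance that a single walk misses a set go back to [AKS87]. Branching walks under spectral assumptions are studied in [CRR16, Her19, Nen24]. To our knowledge, the exact exponent is new. A plain second moment bound gives $\omega_k=O(m^{-k})$ only for $\lambda<m^{-1/2}$.

The quantity $\kappa\tanh(\kappa/2)$ that defines $\lambda_{\rm ent}$ is the sharp lower bound of Gouëzel, Mathéus and Maucourant [GMM15] on the entropy of a symmetric walk on a group with spectral radius $\lambda$. Lemma A.1 adapts their method, which builds on work of Ledrappier: symmetrize over edges, then use convexity. The function $\theta\log r(\theta)$ corresponds to the Rényi entropies of regular trees [GPT23]. The lower bound in Theorem 4.1 is the usual first moment estimate for the front of a branching random walk [Big76].

### 4.2 An error bound for all weights at once

Put $V_j=(j+1)\max(m^{-1},\lambda^2)^j$. This bounds the relative variance of an average over wave $j$; see (5).

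The next proposition says that the subtrees rooted in one wave reveal the range of every linear statistic, apart from a small mass. The direction $w$ may depend on the data.

**Proposition 4.1.** *Let $(P,y)\in\mathcal N(\lambda)$ and $0\le j\le k\le H$. For $\tau\in\mathbb T_k$, let $Z_\tau\in\mathbb R^d$ be obtained by applying one fixed function to the outcomes in the subtree of $\tau$. Let $\mathcal L$ be the common law of the $Z_\tau$. With probability at least $1-64d^2V_j$,*
$$
\mathcal L\Big\{z:\ |w^Tz|>3d\max_{\tau\in\mathbb T_k}|w^TZ_\tau|\Big\}\le\omega_{k-j}\qquad\text{for all }w\in\mathbb R^d.
$$

Let $\bar Y_{\tau,j}$ be the average outcome on $\mathbb T_j(\tau)$. For $a\in\mathbb R^{H+1}$ and $\tau\in\mathbb T_k$, define
$$
T_\tau(a)=\sum_{j=k}^Ha_j\bar Y_{\tau,j},\qquad R_k(a)=\max_{\tau\in\mathbb T_k}T_\tau(a)-\min_{\tau\in\mathbb T_k}T_\tau(a).
$$
Thus $T_0(a)$ is the estimator that gives total weight $a_j$ to wave $j$, and $R_k(a)$ measures how much the subtrees of wave $k$ disagree. Note that
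$$
T_\tau(a)=a_kY_\tau+\frac1m\sum_{\sigma:\,\sigma'=\tau}T_\sigma(a).\tag{3}
$$
For $0\le K\le H$, let $\mathcal A_K$ be the set of $a$ with $\sum_ja_j=1$ and $a_j=0$ for $j<H-K$.

**The interval $\hat I$.**

1) For $0\le k,K\le H$, let $j\ge0$ be the smallest integer such that
$$
64(K+2)^2V_j\le\frac{\delta}{(k+1)(k+2)(K+1)(K+2)}.
$$
Set $\xi_{k,K}=\omega_{k-j}$ if $j\le k$, and $\xi_{k,K}=1$ otherwise.

2) With the conventions $\xi_{H+1,K}=0$ and $R_{H+1}=0$, define
$$
\Delta_K(a)=\sum_{k=0}^H(\xi_{k,K}+m\,\xi_{k+1,K})\Big[3(K+2)\big(R_k(a)+R_{k+1}(a)\big)+|a_k|\Big].
$$

3) Minimize $\Delta_K(a)$ over $K$ and $a\in\mathcal A_K$. This is one linear program for each $K$. Call the minimizing weights $\hat a$ and the minimum $\hat\Delta$.

4) Report $\hat I=[T_0(\hat a)-\hat\Delta,\ T_0(\hat a)+\hat\Delta]\cap[0,1]$.

**Proposition 4.2.** *On every network in $\mathcal N(\lambda)$, with probability at least $1-\delta$,*
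$$
|T_0(a)-\mu|\le\Delta_K(a)\qquad\text{for all }0\le K\le H\text{ and all }a\in\mathcal A_K.
$$

Step 1 allocates the error probability among applications of Proposition 4.1. Step 3 plays the role of feasible GLS, with an observable error bound replacing the unknown variance. Any upper bound on $\omega_k$ may be used in Step 1, and the constants in Theorem 4.1 are effective. If $C_\beta m^{-\beta k}$ is used, then the upper bounds in Section 3 hold with $\beta$ in place of $\alpha$.

The form of $\Delta_K$ explains the second threshold. With good weights, $R_k$ is roughly $m^{-(H-k)/2}$. Wave $k$ then contributes roughly $n^{-1/2}m^{(1/2-\alpha)k}$, and the sum over $k$ is of order $n^{-1/2}$ when $\alpha>1/2$.

## 5 Summary

The classical threshold limits the sample average, but it does not limit valid inference. Given only a spectral bound, an RDS can certify root-$n$ accuracy on each fixed network when $\lambda<\lambda_{\rm hon}$, and on no network when $\lambda>\lambda_{\rm hon}$. When $\lambda<\lambda_{\rm ent}$, it can certify nearly the accuracy of GLS for a prevalence on all networks at once. Both thresholds come from the size of the groups that the referrals can fail to reach.

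The results have limits. They concern the Markov model on a complete tree, and they do not cover irregular trees or sampling without replacement. The bound $\lambda$ must be supplied; Remark A.1 shows that some such assumption is necessary. At the two thresholds themselves, the rates are determined only up to a factor $n^{o(1)}$. Finally, the constants in $\hat I$ are large, and we do not claim that it is useful at the sample sizes of current surveys.

## A Technical results

### A.1 Basic facts

**The exponent.** Put $p=1/(1+e^\kappa)$ and $q=1-p$. Then $2\sqrt{pq}=\lambda$ and
$$
r(\theta)=pe^{\kappa/\theta}+qe^{-\kappa/\theta}.
$$
Also $r(1)=1$, and $r(\theta)>1$ for $\theta<1$. The function $\phi(\theta)=\theta\log(mr(\theta))$ is the perspective of a convex function, so it is convex. It satisfies
$$
\phi(0+)=\kappa,\qquad\phi(1)=\log m,\qquad\phi'(1)=\log m-\kappa\tanh(\kappa/2).
$$
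Hence $0<\alpha\le\min(1,\kappa/\log m)$, and $\alpha=1$ exactly when $\phi'(1)\le0$.

Extended to $\theta\in[0,1]$, the function $\phi$ is jointly continuous in $(\theta,\kappa)$. For each $\theta<1$ it is strictly increasing in $\kappa$, because $\cosh(bs)/\cosh s$ increases in $s>0$ when $b>1$. This gives the continuity and monotonicity of $\alpha$. The inequality $s\tanh s>\log\cosh s$ gives $\lambda_{\rm ent}>m^{-1/2}$.

If $mp\ge1$, then $\phi(\theta)\ge\theta\log(mp)+\kappa\ge\kappa$, so $\alpha=\kappa/\log m$. At $\kappa=\frac12\log m$ we have $mp=m/(1+\sqrt m)$, which exceeds $1$ for $m\ge3$. This gives the formula for $\lambda_{\rm hon}$.

**Two consequences of the spectral bound.** For every $f$,
$$
\langle f,Pf\rangle\le\lambda\,\pi(f^2)+\pi(f)^2.\tag{4}
$$
Next, for $\tau\in\mathbb T_j$, let $F_\tau$ be one fixed function of the states in the subtree of $\tau$, and put $f(x)=\mathbb E[F_\tau\mid X_\tau=x]-\mathbb EF_\tau$. Two nodes of $\mathbb T_j$ at distance $2i>0$ give covariance $\langle f,P^{2i}f\rangle\le\lambda^{2i}\operatorname{Var}F_\tau$. At most $m^i$ nodes of $\mathbb T_j$ are at distance $2i$ from a given one. Therefore
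$$
\operatorname{Var}\Big(m^{-j}\sum_{\tau\in\mathbb T_j}F_\tau\Big)\le\sum_{i=0}^jm^{i-j}\lambda^{2i}\operatorname{Var}F_\tau\le V_j\operatorname{Var}F_\tau.\tag{5}
$$

**Lemma A.1.** *For $\theta\in(0,2)$ there are numbers $A>0$ and $B$, continuous in $\theta$, such that $A-\lambda B=r(\theta)$ and the following holds. If $\theta\le1$, then $B\ge0$ and, for all $x,z>0$,*
$$
\frac{x^{\theta-1}z+z^{\theta-1}x}2\ \ge\ A\,\frac{x^\theta+z^\theta}2-B\,(xz)^{\theta/2}.\tag{6}
$$
*If $\theta\ge1$, then $B\le0$ and (6) is reversed.*

*Proof.* Let $b=2/\theta-1$ and define $g$ on $[1,\infty)$ by $g(\cosh s)=\cosh(bs)$. Then $g'(\cosh s)=b\sinh(bs)/\sinh s$. Since $s\coth s$ is increasing, $g$ is convex when $b\ge1$ and concave when $b\le1$.

Let $At-B$ be the tangent to $g$ at $t=1/\lambda$. Then $A>0$ and $A-\lambda B=\lambda g(1/\lambda)=r(\theta)$. With $s=\kappa/2$,
$$
B=\cosh(bs)\Big(\frac{b\tanh(bs)}{\tanh s}-1\Big),
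$$
which has the sign of $b-1$. Compare $g$ with its tangent at $t=\cosh(\frac\theta2\log\frac xz)$, and multiply by $(xz)^{\theta/2}$. ∎

### A.2 Proof of Theorem 4.1

Fix $P$ with $\lambda(P)\le\lambda$ and a marking function $u_0$ with $\pi(u_0)>0$. Let $u_h(x)$ be the probability that wave $h$ contains a mark when the seed is $x$. Then $u_{h+1}=1-(1-Pu_h)^m$. More generally,
$$
u_{h+j}(x)=\mathbb E_x\Big[1-\prod_{\tau\in\mathbb T_j}\big(1-u_h(X_\tau)\big)\Big]\ge\mathbb E_x\Big[1-\exp\Big(-\sum_{\tau\in\mathbb T_j}u_h(X_\tau)\Big)\Big].
$$
We use two consequences.

**(a)** If $0\le v\le\min(u_h,m^{-j})$, then $u_{h+j}\ge\frac12m^jP^jv$. This holds because $1-e^{-s}\ge s/2$ on $[0,1]$.

**(b)** For each $c_0>0$ there is $i_0=i_0(c_0,m,\lambda)$ such that $\pi(u_h)\ge c_0$ implies $\pi(u_{h+i})>1/2$ for all $i\ge i_0$. Indeed, by (5), the sum of $u_h(X_\tau)$ over $\mathbb T_i$ is at least $c_0m^i/2$ with probability at least $1-4V_i/c_0^2$.

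#### The upper bound for $\beta<\alpha$

Fix $0<\varepsilon<\alpha/3$. For $\theta\in[\varepsilon,1-\varepsilon]$, write $r=r(\theta)^{1-\varepsilon}$, so that $1<r<r(\theta)$. By compactness, the constants below are uniform in $\theta$. They may depend on $\varepsilon$.

*Step 1: supersolutions must spread.* We claim that if $W\ge0$ and $PW\le rW$, then
$$
\pi(W\wedge1)\ge c\min\{1,\ \pi(W\wedge W^\theta)\}.\tag{7}
$$
Let $S=\{W>1\}$, $U=W\vee1$ and $f=W^{\theta/2}\mathbf 1_S$. Put $J=\pi(f^2)$ and $M=\pi(W\wedge1)$. Since $\pi(S)\le M$, the Cauchy–Schwarz inequality gives $\pi(f)^2\le MJ$.

Apply (6) with $x=U_i$ and $z=U_j$. Multiply by $\pi_iP_{ij}$ and sum over the pairs with $i\in S$ or $j\in S$. By reversibility, the left side equals
$$
\sum_{i\in S}\pi_iW_i^{\theta-1}(PU)_i+\sum_{i\notin S}\pi_i\sum_{j\in S}P_{ij}W_j .
$$
Since $PU\le rW+1$, this is at most $rJ+\pi(S)+r\,\pi(W\mathbf 1_{S^c})\le r(J+M)$. The right side is at least $AJ-B\langle f,Pf\rangle-2B\pi(f)$. Using (4), we obtain
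$$
\big(r(\theta)-r-BM\big)J\le rM+2B\sqrt{MJ}.
$$
So either $M\ge c$ or $J\le CM$. Since $\pi(W\wedge W^\theta)\le J+M$, this proves (7).

*Step 2: one move.* Let $\ell$ be a large constant. Let $v:V\to[0,1]$ satisfy $0<\pi(v)\le e^{-\ell}$. We claim that there is an integer $0\le j\le\ell/\log r$ such that
$$
v'=1\wedge\big(e^\ell r^{-j}P^jv\big)\qquad\text{satisfies}\qquad\pi(v')\ge\ell^{-2}e^{\theta\ell}\pi(v).\tag{8}
$$
The function $W=e^\ell\sum_{j\ge0}r^{-j}P^jv$ satisfies $PW\le rW$. Also $W\ge e^\ell v$, so $W\wedge W^\theta\ge e^{\theta\ell}v$. By (7) and subadditivity,
$$
c\,e^{\theta\ell}\pi(v)\le\sum_{j\ge0}\pi\big(1\wedge e^\ell r^{-j}P^jv\big).
$$
The terms with $j>\ell/\log r$ sum to at most $C\pi(v)$, and there are at most $C\ell$ others. This gives (8) when $\ell$ is large.

*Step 3: iteration.* We maintain a triple $(h,t,v)$ with $t\ge0$, $0\le v\le1$ and
$$
u_h\ge\eta\,e^{-t}v.\tag{9}
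$$
Here $\eta=m^{-j_*}$, and $j_*$ is the maximum over $\theta$ of $\ell/\log r$. Start from $(0,0,u_0)$. Each move increases the mass of $v$ but may also change its height $e^{-t}$. To control both effects, we let $\theta$ depend slowly on $t$. For real $t$, define
$$
\theta(t)=\min\{1-\varepsilon,\ \varepsilon+t_+/\ell^2\},\qquad\psi(t)=\int_0^t\theta(s)\,ds.
$$

While $\pi(v)\le e^{-\ell}$, apply Step 2 with $\theta=\theta(t)$ and put
$$
s=t+\ell-j\log(mr)+\log2 .
$$
By (a), $u_{h+j}\ge\frac12\eta e^{-t}m^jP^jv\ge\eta e^{-s}v'$. Thus (9) holds for the new triple $(h+j,s_+,v')$.

We have $|s-t|\le C\ell$, and $\psi'$ is $\ell^{-2}$-Lipschitz. Hence $\psi(s)-\psi(t)\le\theta(t)(s-t)+C$, with $C$ independent of $\ell$. Also $s\ge-j\log m$, so $\psi(s_+)-\psi(s)\le\varepsilon j\log m$. By (1), $\theta\log(mr)\ge(\alpha-\varepsilon)\log m$. With $b=(\alpha-2\varepsilon)\log m$, these bounds give
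$$
bj+\psi(s_+)-\psi(t)\le\theta\ell+C\le(1+\varepsilon)\log\frac{\pi(v')}{\pi(v)}.
$$
The last inequality follows from (8) when $\ell$ is large. Fix such an $\ell$, large enough also that $\pi(v)$ at least doubles at each move.

The iteration therefore stops. Summing over the moves, the final triple satisfies $\pi(v)>e^{-\ell}$ and
$$
bh+\psi(t)\le(1+\varepsilon)\log(1/\pi(u_0)).
$$
Let $i=\lfloor t/\log m\rfloor$. By (9) and (a), $\pi(u_{h+i})\ge\eta e^{-\ell}/(2m)$, which is a constant. So if $\pi(u_k)\le1/2$, then (b) gives $k\le h+i+C$. Moreover, $\psi(t)\ge(1-\varepsilon)t-\ell^2\ge bi-\ell^2$. It follows that
$$
bk\le(1+\varepsilon)\log(1/\pi(u_0))+C.
$$
Thus $\omega_k\le Cm^{-k(\alpha-2\varepsilon)/(1+\varepsilon)}$, and $\varepsilon$ can be taken arbitrarily small.

#### The upper bound for $\beta=1$

Suppose that $\lambda<\lambda_{\rm ent}$, so that $\phi'(1)<0$. Choose $\theta\in(1,2)$ and $r\in(r(\theta),1)$ with $(mr)^\theta<m$. For $W\ge0$, the reversed form of (6), together with (4) and Jensen's inequality, gives
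$$
\langle W^{\theta-1},PW\rangle\le r(\theta)\,\pi(W^\theta)+|B|\,\pi(W)^\theta.
$$
Take $W=\sum_{i=0}^h(mr)^{-i}u_i$. Since $u_{i+1}\le mPu_i$, we have $W\le u_0+r^{-1}PW$ and $\pi(W)\le Cr^{-h}\pi(u_0)$. Multiply the first inequality by $W^{\theta-1}$ and integrate:
$$
\big(1-r(\theta)/r\big)\pi(W^\theta)\le\langle W^{\theta-1},u_0\rangle+C\pi(W)^\theta.
$$
By Young's inequality, $\pi(W^\theta)\le C\pi(u_0^\theta)+C\pi(W)^\theta$. Hence
$$
\pi(u_h^\theta)\le C(mr)^{\theta h}\pi(u_0^\theta)+C\big(m^h\pi(u_0)\big)^\theta.
$$

On $[0,1]$ we have $1-(1-x)^m\ge mx-m^2x^\theta$. With Jensen's inequality, this gives $\pi(u_{h+1})\ge m\pi(u_h)-m^2\pi(u_h^\theta)$. Divide by $m^{h+1}$ and sum over $h<k$:
$$
\pi(u_k)\ge m^k\pi(u_0)\Big[1-C\|u_0\|_\infty^{\theta-1}-C\big(m^k\pi(u_0)\big)^{\theta-1}\Big].
$$
Now let $u$ be any marking function with $\pi(u)\ge m^{-k}$. Apply this bound to $u_0=\eta m^{-k}u/\pi(u)\le u$, where $\eta$ is a small constant. It gives $\pi(u_k)\ge\eta/2$. By (b) and monotonicity in the marking function, $\omega_{k+i_0}\le m^{-k}$.

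#### The lower bound

Let $Q$ be the chain on $\{0,\dots,L\}$ that steps up with probability $p$ and down with probability $q$, and stays put when a step would leave the set. It is reversible. Its stationary law satisfies
$$
(1-e^{-\kappa})e^{-\kappa x}\le\nu(x)\le e^{-\kappa x}.
$$
On the differences $g(x)=f(x+1)-f(x)$, the matrix $Q$ acts by $g\mapsto pg(\cdot+1)+qg(\cdot-1)$, with zero boundary values. This map is similar to a symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{pq}$. Hence $\lambda(Q)\le2\sqrt{pq}=\lambda$.

Fix $\theta\in(0,1]$ and let $W(x)=e^{\kappa(x-L)/\theta}$. Then $QW\le r(\theta)W+W(0)$. Since $r(\theta)\ge1$ and $W(0)\le W$, it follows that $Q^hW\le(h+1)r(\theta)^hW$. From the seed $x$, the expected number of visits to $L$ in waves $0,\dots,k$ is therefore at most $(k+1)^2(mr(\theta))^kW(x)$. Use $1\wedge z\le z^\theta$, average over $x\sim\nu$, and take the infimum over $\theta$:
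$$
\mathbb P(\text{waves }0,\dots,k\text{ visit }L)\le(L+1)(k+1)^2m^{\alpha k}e^{-\kappa L}.
$$
Choose the smallest $L$ for which the right side is at most $1/4$. Then $1\le L\le C(k+1)$, and minimality gives
$$
\mathbb P(\text{waves }0,\dots,k\text{ visit }L)\le\tfrac14,\qquad\nu(L)\ge c\,(k+1)^{-3}m^{-\alpha k}.\tag{10}
$$
Taking $u=\mathbf 1_{\{L\}}$ completes the proof. ∎

### A.3 Proof of Proposition 4.1

John's theorem [Joh48] states that a symmetric convex body $\mathcal K$ of dimension at most $d$ satisfies $\mathcal K\subset\mathcal E\subset\sqrt d\,\mathcal K$ for some centered ellipsoid $\mathcal E$. For $\sigma\in\mathbb T_j$, apply it to the convex hull of $\{\pm Z_\tau:\tau\in\mathbb T_k(\sigma)\}$, within its linear span. This gives a positive semidefinite matrix $M_\sigma$, chosen by the same rule for every $\sigma$, with
$$
\max_{\tau\in\mathbb T_k(\sigma)}(w^TZ_\tau)^2\le w^TM_\sigma w\le d\max_{\tau\in\mathbb T_k(\sigma)}(w^TZ_\tau)^2\qquad\text{for all }w.\tag{11}
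$$
Since the network is finite, $M_\sigma$ takes finitely many values.

We compare these random ellipsoids with a deterministic one, defined as in an M-estimate of scatter [Mar76]. Fix $\varepsilon>0$ and minimize
$$
\mathbb E\log(1+\operatorname{tr}\Gamma M_\sigma)+\varepsilon\operatorname{tr}\Gamma-\frac1{4d}\log\det\Gamma
$$
over positive definite $\Gamma$. The objective tends to infinity when an eigenvalue tends to $0$ or $\infty$. So a minimizer exists, and it satisfies
$$
\mathbb E\,\frac{M_\sigma}{1+\operatorname{tr}\Gamma M_\sigma}+\varepsilon\,\mathrm{Id}=\frac1{4d}\Gamma^{-1}.\tag{12}
$$

Multiply (12) by $\Gamma$ and take traces. This shows that $\operatorname{tr}\Gamma M_\sigma/(1+\operatorname{tr}\Gamma M_\sigma)$ has mean at most $1/4$. Hence, with probability at least $1/2$, we have $\operatorname{tr}\Gamma M_\sigma\le1$ and so $M_\sigma\preceq\Gamma^{-1}$.

Fix $w$, and mark $\tau\in\mathbb T_k(\sigma)$ if $(w^TZ_\tau)^2>w^T\Gamma^{-1}w$. Given the states in waves $0,\dots,k$, the marks are independent, and the probability of marking $\tau$ depends only on $X_\tau$. By (11), the probability that some node is marked is at most $1/2$. The subtree of $\sigma$ carries a stationary walk, so the definition of $\omega_{k-j}$ gives
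$$
\mathcal L\{z:(w^Tz)^2>w^T\Gamma^{-1}w\}\le\omega_{k-j}.\tag{13}
$$
This is a deterministic statement, and it holds for every $w$.

Next, put $\Psi_\sigma=\Gamma^{1/2}M_\sigma\Gamma^{1/2}/(1+\operatorname{tr}\Gamma M_\sigma)$. Its Frobenius norm is at most $1$. Let bars denote averages over $\mathbb T_j$. Applying (5) to each entry gives $\mathbb E\|\bar\Psi-\mathbb E\bar\Psi\|_F^2\le V_j$. So, with probability at least $1-64d^2V_j$, this deviation has norm at most $1/(8d)$. In that case (12) gives
$$
\Gamma^{1/2}\bar M\Gamma^{1/2}\succeq\bar\Psi\succeq\frac1{8d}\mathrm{Id}-\varepsilon\Gamma,
$$
and hence $\Gamma^{-1}\preceq8d(\bar M+\varepsilon\,\mathrm{Id})$. Combining this with (11) and (13),
$$
\mathcal L\Big\{z:(w^Tz)^2>8d^2\max_{\tau\in\mathbb T_k}(w^TZ_\tau)^2+8d\varepsilon|w|^2\Big\}\le\omega_{k-j}\qquad\text{for all }w.
$$
The events described by this display decrease as $\varepsilon\downarrow0$. Their intersection has probability at least $1-64d^2V_j$, and on it the display holds with $\varepsilon=0$. Since $8<9$, the proposition follows. ∎

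### A.4 Proof of Proposition 4.2

For each pair $(k,K)$, put $d=K+2$. Let $Z_\tau\in\mathbb R^d$ consist of the constant $1$ and the averages $\bar Y_{\tau,i}$ for $\max(k,H-K)\le i\le H$, padded with zeros. Apply Proposition 4.1 whenever the integer $j$ from Step 1 is at most $k$. The failure probabilities sum to at most $\delta$. Fix an observed sample for which none of these applications fails, and fix $K$ and $a\in\mathcal A_K$. Drop $K$ and $a$ from the notation.

Let $J_k$ be the closed interval of length $3dR_k$ centered at the midpoint of the range of $\{T_\tau:\tau\in\mathbb T_k\}$. Put $J_{H+1}=\{0\}$. Let stars denote an independent copy of the walk. Apply the conclusion of Proposition 4.1 to the vector $w$ for which $w^TZ_\tau$ is $T_\tau$ minus the center of $J_k$. It gives
$$
\mathbb P^*(T_\tau^*\notin J_k)\le\xi_k\qquad\text{for }\tau\in\mathbb T_k.
$$
This is trivially true as well when $j>k$, since then $\xi_k=1$.

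Let $\tilde T_\tau^*$ be the point of $J_k$ nearest to $T_\tau^*$, and let $t_k=\mathbb E^*\tilde T^*_\tau$, with $t_{H+1}=0$. For one $\tau\in\mathbb T_k$, define
$$
D_k=\tilde T_\tau^*-a_kY_\tau^*-\frac1m\sum_{\sigma:\,\sigma'=\tau}\tilde T_\sigma^*.
$$
By (3), $D_k=0$ except with probability at most $\xi_k+m\xi_{k+1}$. Moreover, $D_k$ always lies in the interval $J_k-a_k[0,1]-J_{k+1}$. This interval contains $0$, by (3) applied to the observed sample. Its length is $3d(R_k+R_{k+1})+|a_k|$. Therefore
$$
|t_k-a_k\mu-t_{k+1}|=|\mathbb E^*D_k|\le(\xi_k+m\xi_{k+1})\big[3d(R_k+R_{k+1})+|a_k|\big].
$$
Summing over $k$ gives $|t_0-\mu|\le\Delta_K(a)$. Finally, $J_0=\{T_0(a)\}$, so $t_0=T_0(a)$. ∎

### A.5 Proof of Theorem 3.2

We first record a general bound on the width. The integer $j$ in Step 1 is at most $C\log((k+2)(K+2))$. So, for any $\beta>0$ allowed in Theorem 4.1, we have $\xi_{k,K}\le C((k+2)(K+2))^Cm^{-\beta k}$. Hence, for every $K\le H$ and every deterministic $a\in\mathcal A_K$,
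$$
\mathbb E|\hat I|\le C\sum_{k=0}^H\big((k+2)(K+2)\big)^Cm^{-\beta k}\big(\mathbb ER_k(a)+|a_k|\big).\tag{14}
$$
The constants in (14) depend on $\beta$ but not on $K$.

We may assume that $\varepsilon<\alpha$. Put $s=3/\varepsilon$, $\rho=m^{-s/2}$ and $\beta=\alpha-\varepsilon/3$. From here on, constants may depend on $K$ and $\varepsilon$. We may assume that there are exactly $K$ distinct eigenvalues $z_1,\dots,z_K\ne1$ outside $[-\rho,\rho]$. Since $|\hat I|\le1$, we may also assume that $H\ge K$.

The weights come from the Vandermonde construction of [RR18]. Write
$$
F(z)=\prod_{i=1}^K\frac{z-z_i}{1-z_i}=\sum_{i=0}^KF_iz^i.
$$
Let $H'=H-K$, put $a_{H'+i}=F_i$, and set the other weights to zero. Then $a\in\mathcal A_K$ and $\|a\|_1\le(2/(1-\lambda))^K$.

The function $g=F(P)y-\mu$ is bounded by $C$. It lies in the span of the eigenfunctions with eigenvalues in $[-\rho,\rho]$. Thus $\|P^hg\|_\infty\le C$ and $\|P^hg\|_{L^2(\pi)}\le C\rho^h$, and so
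$$
\|P^hg\|_{L^s(\pi)}\le C\rho^{2h/s}=Cm^{-h}.
$$

Let $\tau\in\mathbb T_k$ with $k\le H'$. For $\sigma\in\mathbb T_{H'}$ we have $\mathbb E[T_\sigma\mid X_\sigma]=\mu+g(X_\sigma)$. Writing avg for an average,
$$
\begin{aligned}
T_\tau-\mu={}&P^{H'-k}g(X_\tau)+\sum_{j=k+1}^{H'}\ \operatorname*{avg}_{\sigma\in\mathbb T_j(\tau)}\big[P^{H'-j}g(X_\sigma)-P^{H'-j+1}g(X_{\sigma'})\big]\\
&+\operatorname*{avg}_{\sigma\in\mathbb T_{H'}(\tau)}\big[T_\sigma-\mu-g(X_\sigma)\big].
\end{aligned}
$$
The terms of the $j$th average are independent and centered given the waves before $j$. The terms of the last average are independent and centered given the waves up to $H'$. By the Marcinkiewicz–Zygmund inequality, an average of $M$ such terms has $L^s$ norm at most $C_sM^{-1/2}$ times the largest $L^s$ norm of a term. Hence
$$
\|T_\tau-\mu\|_s\le C\sum_{j=k}^{H'}m^{-(j-k)/2}m^{-(H'-j)}\le Cm^{-(H-k)/2}.
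$$

Bounding the maximum over $\mathbb T_k$ by the $\ell^s$ norm gives
$$
\mathbb ER_k(a)+|a_k|\le Cm^{k/s}m^{-(H-k)/2}.
$$
This also holds for $k>H'$, where the left side is bounded and $H-k\le K$. By (14),
$$
\mathbb E|\hat I|\le Cm^{-H/2}\sum_{k=0}^H(k+2)^Cm^{-k\varepsilon/3}\,m^{k(1/2-\alpha+\varepsilon)}\le C\big(n^{-1/2}+n^{-\alpha+\varepsilon}\big).
$$
This proves the theorem. ∎

### A.6 Proof of Theorem 3.1

Honesty follows from Proposition 4.2. The upper bounds follow from Theorem 3.2 with $K=N$. If $\alpha>1/2$, take $\varepsilon=\alpha-1/2$. Otherwise, take $\varepsilon$ arbitrarily small.

For the lower bounds we use the standard two-point argument [BS56, Low97]. Suppose that another network in $\mathcal N(\lambda)$ has mean $\mu'$, and that the two laws of the data are within total variation distance $1/4$. Under the first network, an honest interval contains both $\mu$ and $\mu'$ with probability at least $1-2\delta-1/4\ge1/4$. Thus
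$$
\mathbb E|I|\ge|\mu-\mu'|/4.\tag{15}
$$

To prove (2), take the chain $Q$ from (10) with $k=H$. Let $P'=P\otimes Q$, the chain on $V\times\{0,\dots,L\}$ whose coordinates move independently. It is reversible, and its eigenvalues are products of those of $P$ and $Q$. So it is irreducible and $\lambda(P')\le\lambda$.

Put $y'(i,x)=y(i)$ for $x<L$. Let $y'(i,L)$ be whichever of $0$ and $1$ is farther from $\mu$. Then $|\mu'-\mu|\ge\nu(L)/2$. The two samples agree unless the second coordinate visits $L$, which has probability at most $1/4$. Now (10) and (15) give (2).

Finally, suppose that $\lambda(P)<\lambda$ and that $\gamma_0=\operatorname{Var}Y_0>0$. Let $t=1/(6\sqrt n)$, keep $y$, and use the weights
$$
w'_{ij}=w_{ij}\big(1+t\,y(i)+t\,y(j)\big).
$$
By continuity, this network is in $\mathcal N(\lambda)$ for large $n$. Its mean satisfies
$$
\mu'-\mu=\frac{t\,\big(\gamma_0+\langle y-\mu,P(y-\mu)\rangle\big)}{1+2t\mu}\ge\frac{t(1-\lambda)\gamma_0}{2}.
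$$
Every stationary probability and every transition probability changes by a factor within $2t$ of $1$. So the Kullback–Leibler divergence between the two walks is at most $4nt^2$. By Pinsker's inequality, their total variation distance is below $1/4$. Then (15) gives $\liminf\sqrt n\,\mathbb E|I|>0$. ∎

**Remark A.1.** The bound (2) remains true if degrees are observed. Increase $\kappa$ slightly so that $e^\kappa$ is rational; for fixed $H$ and $L$, this changes the quantities in (10) arbitrarily little. Split each state $x$ of $Q$ into a number of identical copies proportional to $\nu(x)$. The resulting matrix $\tilde Q$ is symmetric and has the same nonzero eigenvalues. Under the weights $w_{ij}\tilde Q_{zz'}$, node $(i,z)$ has degree $\deg(i)$, so degrees reveal nothing about the second coordinate.

If no spectral bound is assumed, take instead a two-state chain with stationary masses $7/8$ and $1/8$ that switches sufficiently rarely. The same argument gives $\mathbb E|I|\ge1/64$ on every network and for every $n$.

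### A.7 Proof of Theorem 3.3

Write $\mathrm{se}=\mathrm{se}_{\rm GLS}$. We will find a deterministic $a\in\mathcal A_H$ such that
$$
\mathbb ER_k(a)+|a_k|\le Cm^k(\mathrm{se}+m^{-H})\qquad\text{for all }k.\tag{16}
$$
Then (14) with $K=H$ gives $\mathbb E|\hat I|\le C(H+2)^Cm^{(1-\beta)H}(\mathrm{se}+m^{-H})$. Both upper bounds follow from Theorem 4.1.

The variance of a linear estimator is convex in its weights and invariant under automorphisms of $\mathbb T$. So GLS weights can be chosen constant on waves. That is, $\mathrm{se}^2=\operatorname{Var}T_0(g)$ for some $g\in\mathcal A_H$.

Let $\tau\in\mathbb T_k$ with $k\ge1$. Given the waves before $k$, the $m^k$ subtrees of wave $k$ are independent. Therefore
$$
\mathrm{se}^2\ge m^{-k}\,\mathbb E\operatorname{Var}\big(T_\tau(g)\mid X_{\tau'}\big)\ge m^{-k}(1-\lambda^2)\operatorname{Var}T_\tau(g).
$$
The second inequality holds because $\mathbb E[T_\tau\mid X_{\tau'}]=Pf(X_{\tau'})$, where $f(X_\tau)=\mathbb E[T_\tau\mid X_\tau]$, and $P$ contracts variances by the factor $\lambda^2$. So $\operatorname{Var}T_\tau(g)\le Cm^k\mathrm{se}^2$, and this is also true for $k=0$. Put $\gamma_0=\mu(1-\mu)$. Bounding a maximum by an $\ell^2$ norm, and using (3), we obtain
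$$
\mathbb ER_k(g)\le Cm^k\,\mathrm{se},\qquad|g_k|\sqrt{\gamma_0}\le Cm^{k/2}\,\mathrm{se}.\tag{17}
$$
Since $y$ is binary, $\mathbb E|Y_\tau-\mu|=2\gamma_0$. Hence, for any $b\in\mathbb R^{H+1}$,
$$
\mathbb ER_k(b)\le2\sum_{\tau\in\mathbb T_k}\mathbb E\big|T_\tau(b)-\mathbb ET_\tau(b)\big|\le4m^k\gamma_0\|b\|_1.\tag{18}
$$

Let $b$ agree with $g$ on the waves with $m^k\gamma_0<1$ and vanish on the others. Summing the second bound in (17) gives $\gamma_0\|b\|_1\le C_1\mathrm{se}$. There are two cases.

If $\gamma_0\le2C_1\mathrm{se}$, let $a$ put all its weight on wave $H$. Then (18) gives (16).

Otherwise $\|b\|_1\le1/2$, and we take $a=(g-b)/(1-\sum_kb_k)$. Since $R_k$ is a seminorm, (17) and (18) give $\mathbb ER_k(a)\le Cm^k\mathrm{se}$. Also, $a_k\ne0$ only if $\gamma_0^{-1/2}\le m^{k/2}$, and then (17) gives $|a_k|\le Cm^k\mathrm{se}$. This proves (16).

For the last claim, take a network on which the outcomes are independent with prevalence $1/n$. It belongs to $\mathcal N(\lambda)$ and has $\mathrm{se}\le1/n$. By (2), every honest interval on this network satisfies
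$$
\mathbb E|I|\ge c\,n^{1-\alpha}(\log n)^{-3}\big(\mathrm{se}+n^{-1}\big).
$$
This completes the proof. ∎
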